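\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vcdim}{d_{\mathrm{VC}}}
\newcommand{\pdim}{\mathrm{Pdim}}
\newcommand{\Hreg}{\Hcal^{\mathrm{regression}}}
\newcommand{\Hclass}{\Hcal^{\mathrm{classif}}}
\newcommand{\Hcomp}{\Hcal^{\mathrm{completion}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Dimension and Degree Bound the VC-Dimension:\\ Nearly Tight Bounds for Every Tensor Network Model}
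\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of a tensor network~(TN) model is usually bounded by counting its parameters, and this is known to be nearly tight only for particular structures. We determine the VC-dimension and pseudo-dimension of \emph{every} TN structure up to a logarithmic factor. For classification, regression and completion they lie between $k$ and $(1+o(1))k\log_2 k$, where $k$ is the rank of the Jacobian of the model at one random choice of the cores, however large the network is. The proof rests on a strengthening of Warren's theorem: on a variety of dimension $k$ and degree $D$, the number of sign patterns of real polynomials is nearly linear in $D$ and does not depend on the ambient dimension. In particular, linear classifiers whose weights lie on such a variety have VC-dimension $O(k+\log D)$, which is optimal. The previous bound independent of the ambient dimension has order $D^{k+1}$ and gives only $O(k\log D)$. Our argument uses no topology. It bounds the number of sign patterns on an arbitrary set by the Hilbert function of that set. As corollaries, we obtain a data-dependent generalization bound, and nearly tight bounds for all overparameterized polynomial models and for quantum circuits of any depth.
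\end{abstract}

\section{Introduction}

Tensor networks~(TNs) describe a very large tensor as a contraction of small cores. They make it possible to train linear models in exponentially large feature spaces~\cite{stoudenmire}, and the VC-dimension of the resulting classifiers appears among the open problems collected in~\cite{cirac}. Khavari and Rabusseau~\cite{kr} attached a hypothesis class to each TN structure $G$ and showed that its VC-dimension and pseudo-dimension are at most $2N_G\log(12|V|)$, where $N_G$ is the number of parameters and $|V|$ the number of cores. They matched this bound, up to the logarithm, for matrices, rank-one tensors and certain tensor trains and tensor rings.

Their upper bound applies to all structures, but it cannot be tight for all of them. Parameters may be redundant because of the topology of the network, the sizes of its edges, or the inputs on which it is evaluated. The natural substitute for $N_G$ is the \emph{dimension} $k$ of the set of functions that the network represents. It is easy to compute, and it is a lower bound on the pseudo-dimension. In this work, we prove that it is also an upper bound, up to a logarithmic factor that cannot be avoided.

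The difficulty is that dimension is a local notion while shattering is a global one. The proof in~\cite{kr} uses Warren's theorem~\cite{warren}, which counts connected components in parameter space and pays for every parameter. One can freeze all but $k$ parameters without lowering the dimension, but the frozen model may miss real functions, and hence labelings, of the original one. One can also work on the variety of represented functions, which has dimension $k$ and degree $D\le |V|^k$. But the real part of a variety can have on the order of $D^{k+1}$ components, so a worst-case count of components leads to a VC bound that is quadratic in $k$.

We proceed in two steps. We first show that sign patterns can be counted without counting components. Points with distinct sign patterns impose almost independent conditions on polynomials of low degree, so their number is controlled by a Hilbert function. We then bound the Hilbert function of a TN model. Unlike the set of labelings, it does not change when redundant parameters are frozen.

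\paragraph{Related work}
Bounds on the VC-dimension through the number of real parameters go back to~\cite{warren,gj}. For sign patterns on a variety of dimension $k$ and degree $D$, Walsh~\cite{walsh} proved a bound linear in $D$, with an unspecified constant depending on the ambient dimension. Here the ambient dimension is the size of the full tensor, or the number of inputs after projection, so this gives no useful VC bound. Basu and Parida~\cite{bp} removed the ambient dimension. For $n$ polynomials of degree $\nu$, and under an assumption on local real dimensions, they bound the number of components of all sign conditions by $O(1)^kD^k((n\nu)^k+D)$, and they show that order $D^{k+1}$ is necessary for that count. These are the closest results to our Theorem~\ref{thm:variety}. For classifiers defined by $=$ and $\neq$ over an algebraically closed field, Pardo and Sebasti\'an~\cite{ps} bound the VC-dimension through dimension and degree, but their method does not cover real inequalities.

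Covering numbers of bounded parts of varieties are studied in~\cite{zk}, and such bounds are used in~\cite{marchetti} to relate dimension and degree to sample complexity for Lipschitz losses. The rank of the Jacobian is a classical source of lower bounds~\cite{erlich}, and it is compared with a local version of the pseudo-dimension in~\cite{gl}. Dimensions of TN varieties are studied in~\cite{bdg}.

Our proof borrows two ideas. R\'onyai, Babai and Ganapathy~\cite{rbg} counted \emph{zero} patterns by the linear span of products of the given polynomials. Forster~\cite{forster} bounded the rank of a matrix with prescribed signs after a rescaling, which also appears in the work of Barthe~\cite{barthe}. Combining them gives the square of the bound we want. We remove the square by an iteration that uses sums of squares as multipliers.

\paragraph{Summary of contributions}
We prove a \emph{Warren theorem for arbitrary varieties} that is nearly linear in the degree and free of the ambient dimension~(Theorem~\ref{thm:variety}). It comes from an \emph{inequality between sign patterns and Hilbert functions}~(Theorem~\ref{thm:hilbert}) and gives the \emph{optimal bound $O(k+\log D)$} on the pseudo-dimension~(Corollary~\ref{cor:variety}). We deduce \emph{upper and lower bounds that match up to a logarithm for every TN structure}~(Theorems~\ref{thm:tn} and~\ref{thm:lower}), and a \emph{generalization bound that can be computed from the training inputs}~(Theorem~\ref{thm:gen}). Section~\ref{sec:special} treats shared cores, polynomial models and quantum circuits. Table~\ref{tab:summary} collects the bounds.

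\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm in base $2$ and $\ln$ for the natural logarithm. We set $\sign(0)=+1$.

\subsection{Tensor Networks}

A \emph{TN structure} $G$ consists of a finite vertex set $V$ and finitely many edges. Each edge is incident to one or more vertices and carries an index with a given finite range, and $p$ of the edges are declared dangling. Hyperedges and vertices without a dangling edge are allowed. A \emph{core} at $v\in V$ is a real array indexed by the edges at $v$. We list the entries of all the cores in a vector $\theta\in\R^{N_G}$. Multiplying the cores and summing over the non-dangling indices gives a tensor $\W(\theta)\in\R^{d_1\times\cdots\times d_p}$. The only property that our general bounds use is that \emph{$\W(\theta)$ is linear in each core}.

\subsection{Complexity Measures}

The \emph{sign patterns} of real functions $f_1,\dots,f_n$ on a set $Z$ are the vectors $(\sign f_i(z))_{i\in[n]}$ for $z\in Z$. A class $\Hcal$ of real functions \emph{pseudo-shatters} $x_1,\dots,x_n$ if, for some thresholds $t_i$, the maps $h\mapsto h(x_i)-t_i$ have $2^n$ sign patterns on $\Hcal$. The largest such $n$ is the \emph{pseudo-dimension} $\pdim(\Hcal)$. Requiring $t_i=0$ gives the \emph{VC-dimension} $\vcdim$ of the class $\{\sign h: h\in\Hcal\}$, which is therefore at most $\pdim(\Hcal)$. We write $\Hcal|_\Xcal$ for the restriction of $\Hcal$ to a set of inputs $\Xcal$.

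\subsection{Dimension, Degree and Hilbert Functions}\label{sec:ag}

By a \emph{variety} we mean the common zero set $Z\subset\Cbb^M$ of a family of polynomials. It may be singular or reducible. Its dimension is the largest dimension of an irreducible component, and its degree is the sum of the degrees of all its irreducible components.

For any nonempty set $Z\subset\Cbb^M$, the \emph{Hilbert function} $H_Z(t)$ is the dimension of the space of functions on $Z$ given by polynomials of degree at most $t$. It is monotone in $Z$. For $Z\subset\R^M$, real and complex coefficients give the same number. If $Z$ is a variety of dimension at most $k$ and degree at most $D$, then
\begin{equation}\label{eq:chardin}
H_Z(t)\le D\binom{t+k}{k}\qquad\text{for all integers }t\ge0 .
\end{equation}
This is Chardin's bound~\cite{chardin}, summed over the irreducible components.

We use three further textbook facts~\cite{harris}. An irreducible variety of dimension $k$ and degree $D$ has $H_Z(t)=(1+o(1))Dt^k/k!$ as $t\to\infty$. Its proper subvarieties have dimension less than $k$. The Zariski closure of the image of a polynomial or Laurent polynomial map is irreducible, and its dimension is the maximal rank of the Jacobian of the map.

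\section{The Dimension of a Tensor Network Model}

\subsection{Definitions}

We study the three classes introduced in~\cite{kr}, with $\theta$ ranging over $\R^{N_G}$:
\begin{gather*}
\Hreg_G=\{\X\mapsto\langle\W(\theta),\X\rangle\},\qquad
\Hclass_G=\{\X\mapsto\sign\langle\W(\theta),\X\rangle\},\\
\Hcomp_G=\{(i_1,\dots,i_p)\mapsto\W(\theta)_{i_1,\dots,i_p}\}.
\end{gather*}
Completion is regression restricted to the canonical basis tensors. The model of~\cite{stoudenmire} is a tensor train restricted to inputs of the form $\phi(x_1)\otimes\cdots\otimes\phi(x_p)$. We cover all such cases at once by allowing any set of inputs.

\begin{defn}\label{def:dim}
Let $F(\theta,x)$ be a real-valued model, smooth in $\theta\in\R^N$, with inputs $x\in\Xcal$. Let $J(\theta)$ be the matrix with rows $\nabla_\theta F(\theta,x)$, $x\in\Xcal$. The \emph{dimension} of the model is $k=\max_\theta\rank J(\theta)$. A \emph{free set} is a set of $k$ parameters whose columns in $J(\theta)$ are linearly independent for some $\theta$.

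For $F(\theta,\X)=\langle\W(\theta),\X\rangle$ we denote the dimension by $k_G(\Xcal)$. When it is positive, the \emph{entropy} of the model is
\[
\eta_G(\Xcal)=\min_{\text{free sets}}\ \sum_{v\in V:\,k_v>0}\frac{k_v}{k}\log\frac{k}{k_v},
\]
where $k_v$ is the number of elements of the free set in the core at $v$. We write $k_G$ and $\eta_G$ when $\Xcal$ is the whole tensor space.
\end{defn}

Both quantities depend only on the linear span of $\Xcal$, and
\[
k_G(\Xcal)\le N_G,\qquad \eta_G(\Xcal)\le\log\min\{k_G(\Xcal),|V|\}.
\]
A nonzero minor of $J$ vanishes on a null set. Hence $k_G(\Xcal)$ is, with probability one, the rank of $J(\theta)$ at a single Gaussian $\theta$. For finite $\Xcal$ this is the rank of the tangent kernel matrix $J(\theta)J(\theta)^\top$ at a random initialization.

\subsection{Examples}

\paragraph{Redundant structure}
A chain of $L$ matrices of size $r\times r$ has $N_G=Lr^2$, whereas $k_G=r^2$ and $\eta_G=0$. Here the redundancy can be removed by hand. Our bounds do not require finding such a simplification, or that one exists.

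\paragraph{Restricted inputs}
Take a tensor train of rank $r$ on $p$ binary features, $\W_x=A_1(x_1)\cdots A_p(x_p)$, so that $N_G$ has order $pr^2$. Let $\Xcal$ consist of the $x\in\{0,1\}^p$ with at most two ones. For generic cores, $A_2(0),\dots,A_{p-1}(0)$ are invertible. If $x$ has ones at $i<j$, writing
\[
A_{i+1}(0)\cdots A_{j-1}(0)=[A_2(0)\cdots A_i(0)]^{-1}[A_2(0)\cdots A_{j-1}(0)]
\]
expresses $\W_x$ as $\langle a_i,b_j\rangle$, with $a_i,b_j\in\R^r$ smooth in the cores. Thus $k_G(\Xcal)\le2(p-1)r+p+1\le3pr$.

\section{Pseudo-dimension and Generalization Bounds}

\subsection{Upper Bounds on Sign Patterns, Pseudo-dimension and Generalization Gap}

Our main result on TN models replaces the number of parameters by the dimension.

\begin{thm}\label{thm:tn}
Let $G$ be any TN structure and $\Xcal$ any set of inputs, with $k=k_G(\Xcal)\ge1$ and $\eta=\eta_G(\Xcal)$. Then $\pdim(\Hreg_G|_\Xcal)$ and $\vcdim(\Hclass_G|_\Xcal)$ are at most
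\[
k\,\bigl(\eta+2\log(1+\eta)+10\bigr).
\]
In particular, $\pdim(\Hreg_G)$, $\vcdim(\Hclass_G)$ and $\pdim(\Hcomp_G)$ are all
$O\bigl(k_G\log(2\min\{k_G,|V|\})\bigr)$, with an absolute constant.
\end{thm}

The role that Warren's theorem plays in~\cite{kr} is taken by the following result.

\begin{thm}\label{thm:variety}
Let $Z\subset\Cbb^M$ be a variety of dimension at most $k$ and degree at most $D$, where $k\ge1$ is an integer and $D\ge1$. Put $\tau=1+(\log D)/k$. Let $f_1,\dots,f_n$ be real polynomials of degree at most $\nu$, where $n\nu\ge k$. Then the number of their sign patterns on $Z\cap\R^M$ is at most
\[
D\left(\frac{66\,\tau\, n\nu}{k}\right)^{k}.
\]
If $n\nu\ge2kD^{1/k}$, the factor $\tau$ can be omitted.
\end{thm}

The bound does not involve $M$, the equations of $Z$ or its singularities. For $Z=\Cbb^k$ it is Warren's theorem, with a larger constant. It is nearly linear in $D$ in all regimes, since $\tau^k\le(2/\varepsilon)^kD^\varepsilon$ for every $0<\varepsilon\le1$. To count patterns with values in $\{-,0,+\}$, apply it to the $2n$ polynomials $\pm f_i$.

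\begin{cor}\label{cor:variety}
With $Z,k,D,\tau$ as in Theorem~\ref{thm:variety}, the class $\{x\mapsto\langle w,x\rangle: w\in Z\cap\R^M\}$ has pseudo-dimension at most
\[
\log D+2k\log\tau+10k\ \le\ 4\log D+10k .
\]
\end{cor}

Behind Theorem~\ref{thm:variety} is an inequality that holds for arbitrary sets.

\begin{thm}\label{thm:hilbert}
Suppose that $n$ real polynomials of degree at most $\nu$ have $\Pi$ sign patterns on a nonempty set $Z\subset\R^M$. Then
\[
\Pi^{\,1-1/q}\le H_Z\bigl((q-1)n\nu\bigr)\qquad\text{for }q=2,4,8,\dots
\]
Moreover, if the points of $Y\subset Z$ have pairwise distinct sign patterns, then every function $Y\to\R$ is the restriction of a polynomial of degree at most $4n\nu\log|Y|$.
\end{thm}

To see why such a bound should hold, pick one point $y$ for each pattern and consider the matrix with entries $\prod_{i\in T}f_i(y)$, $T\subset[n]$. Its signs form $\Pi$ rows of a Hadamard matrix, so by Forster's theorem~\cite{forster} its rank is at least $\sqrt\Pi$. Its columns are polynomials of degree at most $n\nu$, which gives the case $q=2$. To go further, we track the largest ratio $|U|/H_U(t)$ over subsets $U$ of the chosen points. Multiplying the products by a suitable sum of squares shows that this ratio drops to at most its square root when $t$ is replaced by $2t+n\nu$. Complete proofs of Theorems~\ref{thm:variety} and~\ref{thm:hilbert} are in Appendix~\ref{app:signs}. Corollary~\ref{cor:variety} and Theorem~\ref{thm:tn} are proved in Appendix~\ref{app:upper}.

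Since the input set is arbitrary, we may take it to be the training sample. Let $R(h)$ and $\hat R_S(h)$ denote the true and the empirical classification error.

\begin{thm}\label{thm:gen}
Let $S$ be an i.i.d.\ sample of size $n$ with inputs $\X_1,\dots,\X_n$. Put $k=k_G(\{\X_1,\dots,\X_n\})$ and $\nu=\min\{k,|V|\}$. For $0<\delta<1$, with probability at least $1-\delta$, every $h\in\Hclass_G$ satisfies
\[
R(h)\le\hat R_S(h)+\sqrt{\frac{2k}{n}\ln\frac{66\,n\nu\log(2\nu)}{k}}+3\sqrt{\frac{\ln(2/\delta)}{2n}},
\]
where the middle term is read as $0$ if $k=0$.
\end{thm}

The middle term bounds the empirical Rademacher complexity, and it is $O(\sqrt{k\log(2n)/n})$ for networks of any size. Thus the rank of the tangent kernel at one random point controls the generalization gap of all hypotheses, however far from that point. The proof is in Appendix~\ref{app:upper}.

\subsection{Special Cases}\label{sec:special}

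\paragraph{Common decompositions}
Theorem~\ref{thm:tn} implies the upper bound of~\cite{kr} up to an absolute constant. It improves the order of that bound whenever $k_G(\Xcal)\ll N_G$ or $1+\eta_G(\Xcal)\ll\log|V|$. For the tensor train on sparse inputs above, it gives $O(pr\log p)$ in place of $O(pr^2\log p)$. The proof applies to all real points of the Zariski closure of the model. The same bound therefore covers limits of TN tensors, and real tensors that can only be represented with complex cores.

\paragraph{Shared cores and polynomial models}
When cores are tied, as in translation-invariant networks, the model is no longer multilinear, but it is still a polynomial of degree $|V|$ in the parameters. Neural networks with polynomial activations are also polynomial in their parameters.

\begin{cor}\label{cor:poly}
Suppose that $F(\theta,x)$ is a polynomial of degree at most $\nu$ in $\theta$ for each $x$, and that the model has dimension $k\ge1$. Whatever the number of parameters, its pseudo-dimension is at most $k(\log\nu+2\log\log(2\nu)+10)$.
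\end{cor}

\paragraph{Quantum circuits}
Let $U(\theta)$ be a product of fixed unitaries and of rotations $e^{-\mathrm{i}\theta_jP_j/2}$, where $P_j$ is Hermitian, $P_j^2=I$, and each angle is used once. Let $F(\theta,x)=\Tr(O_xU(\theta)\rho_xU(\theta)^*)$ for states $\rho_x$ and observables $O_x$.

\begin{cor}\label{cor:circuit}
If this model has dimension $k\ge1$, then its pseudo-dimension is at most $k(\log(2k)+2\log\log(4k)+10)$, whatever the number of qubits and gates.
\end{cor}

The pseudo-dimension bounds of~\cite{caro} grow with the number of gates. A rank of this kind was proposed as a measure of generalization in~\cite{haug}. Both corollaries are proved in Appendix~\ref{app:upper}.

\section{Lower Bounds}

\begin{table}[t]
\centering
\caption{Bounds on the pseudo-dimension, with $\psi(s)=s+2\log(1+s)+10$. A lower bound marked $*$ is attained by some model of the given type. The others hold for every model. The last column gives the order implied by earlier work, with $N$ the number of parameters.}
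\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Model of dimension $k$ & Lower bound & Upper bound & Earlier upper bound\\
\midrule
Any TN structure & $k$;\ \ $\Omega(k\log k)^*$ & $k\,\psi(\eta)\le k\,\psi(\log k)$ & $N\log(2|V|)$~\cite{kr}\\
Polynomial of degree $\nu$ & $k$;\ \ $k\lfloor\log(\nu+1)\rfloor^*$ & $k\,\psi(\log\nu)$ & $N\log(2\nu)$~\cite{warren,gj}\\
Variety of degree $D$ & $(k+\lfloor\log D\rfloor)^*$ & $k\,\psi(\frac{\log D}{k})$ & $k\log(2D)$~\cite{bp}\\
\bottomrule
\end{tabular}
\end{table}

The next theorem shows that each of the upper bounds in Table~\ref{tab:summary} is close to optimal.

\begin{thm}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] Every model of dimension $k$, in the sense of Definition~\ref{def:dim}, has pseudo-dimension at least $k$. For every TN structure $G$, each of $\pdim(\Hreg_G)$, $\vcdim(\Hclass_G)$ and $\pdim(\Hcomp_G)$ is at least $k_G$.
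\item[(ii)] For all integers $k,D\ge1$ there is a variety of dimension $k$ and degree $D$ for which the class in Corollary~\ref{cor:variety} has pseudo-dimension at least $k+\lfloor\log D\rfloor$. For every $n\ge2\lceil\log D\rceil$, some $n$ affine functions have at least $D(n/2k)^k$ sign patterns on its real points.
\item[(iii)] For all integers $k,\nu\ge1$, some polynomial model of dimension $k$ and degree $\nu$ has pseudo-dimension at least $k\lfloor\log(\nu+1)\rfloor$.
\item[(iv)] For tensor trains of rank $2$ with $p$ binary indices, $\pdim(\Hcomp_G)=\Omega(k_G\log k_G)$ as $p\to\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Part (i) is the familiar local argument~\cite{erlich}. Together with Theorem~\ref{thm:tn}, it shows that the capacity $\mathcal C_G$ of \emph{every} TN structure, for each of the three tasks, satisfies
\[
k_G\ \le\ \mathcal C_G\ \le\ k_G\bigl(10+4\log\min\{k_G,|V|\}\bigr).
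\]
For a fixed graph or hypergraph, the capacity is therefore $\Theta(k_G)$ uniformly in the sizes of all the edges. By (iv), the logarithm cannot be removed in general. By (ii) and (iii), the coefficient $1$ of $\log D$ in Corollary~\ref{cor:variety} and of $k\log\nu$ in Corollary~\ref{cor:poly} is optimal. For affine functions, (ii) also shows that the last assertion of Theorem~\ref{thm:variety} is sharp up to the value of the constant $66$.

\section{Conclusion}

We showed that the capacity of a TN model is its dimension up to a logarithmic factor, for every structure and, in the case of the pseudo-dimension, for every set of inputs. The underlying result is general: sign patterns are controlled by Hilbert functions, so that a variety of dimension $k$ and degree $D$ supports VC-dimension $O(k+\log D)$, however complicated its real topology.

Two questions remain open. We do not know whether the factor $\tau$ in Theorem~\ref{thm:variety} is needed when $n\nu<2kD^{1/k}$. We also do not determine where each individual structure lies between $k_G$ and $k_G\log k_G$. It is natural to ask whether, for TN varieties, the capacity is always within a constant factor of the largest $n$ with $H_Z(n)\ge2^{n/2}$, which is an upper bound by Theorem~\ref{thm:hilbert}.

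\appendix

\section{Proofs}

\subsection{Sign Patterns}\label{app:signs}

Throughout this subsection, $f_1,\dots,f_n$ are real polynomials of degree at most $\nu$, and $m=n\nu$. We fix a nonempty set $Y\subset\R^M$ whose points have pairwise distinct sign patterns, so $Y$ is finite. Adding a small positive constant to each $f_i$ changes no sign on $Y$. We may therefore assume that no $f_i$ vanishes at a point of $Y$. For integers $t\ge0$, define
\[
\sigma(t)=\max_{\emptyset\ne U\subset Y}\frac{|U|}{H_U(t)}.
\]
Then $\sigma(0)=|Y|$ and
\begin{equation}\label{eq:sigma}
|Y|\le\sigma(t)\,H_Y(t).
\end{equation}
Functions on a finite set $U$ are viewed as vectors in $\R^U$ and are multiplied pointwise.

\subsubsection{Two Lemmas}

The first lemma is an approximate form of the rescaling of Barthe and Forster~\cite{barthe,forster}. We include a proof.

\begin{lem}\label{lem:balance}
Let $|U|=s$, and let $B\subset\R^U$ be a subspace of dimension $b\ge1$ whose restriction to each $U'\subset U$ has dimension at least $b|U'|/s$. For every $\varepsilon>0$ there is a function $w:U\to(0,\infty)$ such that the orthogonal projection $P$ onto $wB$ satisfies $P_{yy}\le b/s+\varepsilon$ for all $y\in U$.
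\end{lem}

\begin{proof}
Let $\mathbf B$ be an $s\times b$ matrix whose columns form a basis of $B$, and let $\mathbf B_I$ be its submatrix with row set $I$. For $u\in\R^U$, the Cauchy--Binet formula gives
\[
\Psi(u):=\ln\det\bigl(\mathbf B^\top\diag(e^{u})\mathbf B\bigr)-\frac bs\sum_yu_y
=\ln\sum_{|I|=b}\det(\mathbf B_I)^2\exp\Bigl(\sum_{y\in I}u_y-\frac bs\sum_yu_y\Bigr).
\]
We claim that $\Psi$ is bounded below. Given $u$, number the points so that $u_1\ge\dots\ge u_s$, and select a basis $I$ of rows greedily in this order. Then $|I\cap[j]|$ is the rank of the first $j$ rows. It is at least $bj/s$, with equality for $j=s$. Summation by parts gives
\[
\sum_{y\in I}u_y-\frac bs\sum_yu_y=\sum_{j<s}(u_j-u_{j+1})\Bigl(|I\cap[j]|-\frac{bj}{s}\Bigr)\ge0 .
\]
So $\Psi(u)$ is at least the logarithm of the smallest nonzero value of $\det(\mathbf B_I)^2$, which proves the claim.

It follows that $\Psi(u)+\varepsilon\sqrt{1+\|u\|_2^2}$ has a minimizer $u$, and there $\|\nabla\Psi(u)\|_2\le\varepsilon$. Put $w=e^{u/2}$. If $\mathbf b_y^\top$ is the row of $\mathbf B$ at $y$, then
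\[
\frac{\partial\Psi}{\partial u_y}(u)=e^{u_y}\,\mathbf b_y^\top\bigl(\mathbf B^\top\diag(e^{u})\mathbf B\bigr)^{-1}\mathbf b_y-\frac bs=P_{yy}-\frac bs .\qedhere
\]
\end{proof}

The second lemma is the main step of the paper.

\begin{lem}\label{lem:key}
Let $t\ge0$, and let $U$ attain the maximum in the definition of $\sigma(2t+m)$. Then
\begin{equation}\label{eq:key}
\sigma(2t+m)\le\frac{H_U(2t+m)}{H_U(t)}
\qquad\text{and}\qquad
\sigma(2t+m)\le\sqrt{\sigma(t)} .
\end{equation}
\end{lem}

\begin{proof}
Let $A$ and $B$ be the spaces of restrictions to $U$ of real polynomials of degree at most $t$ and at most $2t+m$, respectively. Put $a=\dim A$, $b=\dim B$ and $s=|U|$, so that $\sigma(2t+m)=s/b$. By the maximality of $U$, the space $B$ satisfies the hypothesis of Lemma~\ref{lem:balance}. Fix $\varepsilon>0$, take $w$ and $P$ from that lemma, and put $\beta=b/s+\varepsilon$.

\emph{Step 1: vectors in $wB$ are spread out.}
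For $\phi\in wB$ and $y\in U$ we have $\phi(y)=\langle\phi,P\mathbf e_y\rangle$ and $\|P\mathbf e_y\|_2^2=P_{yy}\le\beta$. Hence $\|\phi\|_\infty^2\le\beta\|\phi\|_2^2\le\beta\|\phi\|_\infty\|\phi\|_1$, that is,
\begin{equation}\label{eq:spread}
\|\phi\|_\infty\le\beta\|\phi\|_1\qquad\text{for all }\phi\in wB .
\end{equation}

\emph{Step 2: some product has a sign vector with a small projection.}
For $T\subset[n]$, let $f_T=\prod_{i\in T}f_i$ and $\chi_T=\sign f_T\in\{\pm1\}^U$. For uniformly random $T$,
\[
\Ebb\,\chi_T(y)\chi_T(y')=\prod_{i=1}^n\frac{1+\sign f_i(y)\,\sign f_i(y')}{2}.
\]
This equals $1$ if $y=y'$, and $0$ otherwise because the sign patterns are distinct. Thus $\Ebb\|P\chi_T\|_2^2=\Tr P=b$. Fix $T$ with $\|P\chi_T\|_2^2\le b$.

\emph{Step 3: a flat vector with these signs.}
Since $w|f_T|>0$ on $U$, the formula $(g,g')_T=\sum_{y\in U}w(y)|f_T(y)|g(y)g'(y)$ defines an inner product on $A$. Let $g_1,\dots,g_a$ be an orthonormal basis, and put
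\[
K=\sum_{j=1}^ag_j^2,\qquad\phi=wf_TK .
\]
The function $K$ is positive because $A$ contains the constants. As $\deg f_T\le m$, we have $\phi\in wB$. By orthonormality,
\[
\langle\phi,\chi_T\rangle=\|\phi\|_1=a .
\]
Fix $y\in U$ and let $g=K(y)^{-1/2}\sum_jg_j(y)g_j\in A$. Then $(g,g)_T=1$ and $g(y)^2=K(y)$. So the vector $wf_Tg^2$ lies in $wB$, has $\ell_1$-norm $1$, and agrees with $\phi$ at $y$. Applying~\eqref{eq:spread} to this vector gives $|\phi(y)|\le\beta$. Since $y$ was arbitrary, $\|\phi\|_2^2\le\|\phi\|_\infty\|\phi\|_1\le\beta a$.

\emph{Step 4: conclusion.}
By the Cauchy--Schwarz inequality,
\[
a=\langle\phi,\chi_T\rangle=\langle\phi,P\chi_T\rangle\le\sqrt{\beta a}\,\sqrt b .
\]
Hence $a\le\beta b$. Letting $\varepsilon\to0$ gives $s/b\le b/a$, which is the first inequality. Multiplying it by $s/b$ gives $(s/b)^2\le s/a\le\sigma(t)$, which is the second.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hilbert}}

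Put $t_q=(q-1)m$, so that $t_1=0$ and $t_{2q}=2t_q+m$. By Lemma~\ref{lem:key},
\begin{equation}\label{eq:iterate}
\sigma(t_{2q})\le\sqrt{\sigma(t_q)} .
\end{equation}
Hence $\sigma(t_q)\le|Y|^{1/q}$ for every power of two $q$. Let $Y\subset Z$ contain one point for each sign pattern. Then~\eqref{eq:sigma} and $H_Y\le H_Z$ give the first claim.

For the second claim we may assume $|Y|\ge2$. Let $q$ be the power of two with $\log|Y|<q\le2\log|Y|$, so that $\sigma(t_q)<2$. Suppose that the polynomials of degree at most $2t_q$ do not span $\R^Y$. Then some nonzero $\mu\in\R^Y$ is orthogonal to all of them. Let $U$ be the support of $\mu$. The bilinear form $\sum_{y\in U}\mu(y)g(y)g'(y)$ is nondegenerate on $\R^U$ and vanishes identically on the polynomials of degree at most $t_q$. Therefore $H_U(t_q)\le|U|/2$, contradicting $\sigma(t_q)<2$. Finally, $2t_q\le4m\log|Y|$. \qed

\subsubsection{Proof of Theorem~\ref{thm:variety}}

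We start the iteration~\eqref{eq:iterate} from a better estimate than $\sigma(0)=|Y|$. It comes from the first inequality in~\eqref{eq:key} and a consequence of Macaulay's theorem.

\begin{lem}\label{lem:macaulay}
Let $U\subset\R^M$ be nonempty, and let $m\ge1$ and $j\ge0$ be integers. If $H_U(m)\le\binom{m+j}{j}$, then $H_U(3m)\le3^jH_U(m)$.
\end{lem}

\begin{proof}
Put $0^{\langle t\rangle}=0$ for all $t\ge0$. For integers $a,t\ge1$, let $i\ge0$ be maximal with $\binom{t+i}{t}\le a$, and define recursively
\[
a^{\langle t\rangle}=\binom{t+i+1}{t+1}+\Bigl(a-\binom{t+i}{t}\Bigr)^{\langle t-1\rangle}.
\]
Macaulay's theorem~\cite[Theorem~4.2.10]{bh} states that the Hilbert function $H$ of a quotient of a polynomial ring by a homogeneous ideal satisfies $H(t+1)\le H(t)^{\langle t\rangle}$ for $t\ge1$. It applies to $H_U$, using the ideal generated by the forms that vanish on $\{1\}\times U$.

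We show by induction on $t\ge1$ that, for all $j\ge0$,
\begin{equation}\label{eq:mac}
a\le\binom{t+j}{t}\quad\Longrightarrow\quad a^{\langle t\rangle}-a\le\frac{aj}{t+1}.
\end{equation}
For $t=1$, the left side of the conclusion is $a(a-1)/2$, and $a-1\le j$. Let $t\ge2$ and $a\ge1$. With $i$ as above, put $c=\binom{t+i}{t}$ and $a'=a-c$. Then
\[
a'<\binom{t+i}{t-1}=\frac{ct}{i+1},\qquad\binom{t+i+1}{t+1}-c=\frac{ci}{t+1}.
\]
If $i=j$, then $a'=0$ and~\eqref{eq:mac} holds with equality. Otherwise $i+1\le j$. The induction hypothesis, applied to $a'$ with $(t-1,i+1)$ in place of $(t,j)$, gives
\[
a^{\langle t\rangle}-a\le\frac{ci}{t+1}+\frac{a'(i+1)}{t}
=\frac{ci+a'(i+1)+a'(i+1)/t}{t+1}\le\frac{(c+a')(i+1)}{t+1}\le\frac{aj}{t+1}.
\]
This proves~\eqref{eq:mac}. It follows inductively that, for all $t\ge m$,
\[
H_U(t+1)\le\frac{t+1+j}{t+1}\,H_U(t)\le\binom{t+1+j}{j}.
\]
Therefore $H_U(3m)/H_U(m)\le\binom{3m+j}{j}/\binom{m+j}{j}=\prod_{i=1}^j\frac{3m+i}{m+i}\le3^j$.
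\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variety}]
We may assume that $Z$ has a real point. Let $Y\subset Z\cap\R^M$ contain one point for each sign pattern. Suppose first that $q\in\{1,2,4,\dots\}$ satisfies
\begin{equation}\label{eq:q}
D\le\binom{m+qk}{qk}\Big/\binom{m+k}{k}=\prod_{i=k+1}^{qk}\Bigl(1+\frac mi\Bigr).
\end{equation}
By~\eqref{eq:chardin}, every nonempty $U\subset Y$ then has $H_U(m)\le\binom{m+qk}{qk}$. Lemma~\ref{lem:key} with $t=m$ and Lemma~\ref{lem:macaulay} give $\sigma(t_4)=\sigma(3m)\le3^{qk}$. After $\log q$ applications of~\eqref{eq:iterate}, we get $\sigma(t_{4q})\le3^k$. Using~\eqref{eq:sigma}, \eqref{eq:chardin} and $k\le m$,
\begin{equation}\label{eq:final}
|Y|\le3^kD\binom{(4q-1)m+k}{k}\le3^kD\binom{4qm}{k}\le D\Bigl(\frac{12e\,qm}{k}\Bigr)^k\le D\Bigl(\frac{33\,qm}{k}\Bigr)^k .
\end{equation}

It remains to choose $q$. If $m\ge2kD^{1/k}$, take $q=2$. Each of the $k$ factors in~\eqref{eq:q} is then at least $m/2k\ge D^{1/k}$, and~\eqref{eq:final} gives the bound without $\tau$.

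In general, if $m<k\tau$, then $|Y|\le2^n\le2^m\le2^{k\tau}=2^kD$ and we are done. If $m\ge k\tau$, let $q$ be the power of two with $\tau\le q<2\tau$, and put $j=\lceil k\tau\rceil=k+\lceil\log D\rceil$. Then $j\le m$ and $j\le qk$. The factors of~\eqref{eq:q} with $i\le j$ are each at least $2$, so the product is at least $2^{j-k}\ge D$. Now~\eqref{eq:final} gives the theorem.
\end{proof}

\subsection{Upper Bounds and Generalization Bound}\label{app:upper}

\subsubsection{Proof of Corollary~\ref{cor:variety}}

Suppose that $n\ge k$ points $x_i$ are pseudo-shattered with thresholds $t_i$. Theorem~\ref{thm:variety}, applied to the affine functions $w\mapsto\langle w,x_i\rangle-t_i$, gives $2^n\le D(66\tau n/k)^k$. With $z=n/k$, this reads
\[
z-\log z\le\tau-1+\log(66\tau).
\]
Let $z_0=\tau+2\log\tau+9$. Since $2\log\tau\le3(\tau-1)$, we have $z_0\le10\tau$, and so
\[
z_0-\log z_0\ge\tau+\log\tau+9-\log10>\tau-1+\log(66\tau),
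\]
because $660<2^{10}$. The function $z-\log z$ is increasing for $z\ge2$, so $z<z_0$. Thus $n<kz_0=\log D+2k\log\tau+10k$. Finally, $2k\log\tau\le3k(\tau-1)=3\log D$. \qed

\subsubsection{Proofs of Theorem~\ref{thm:tn} and of Corollaries~\ref{cor:poly} and~\ref{cor:circuit}}

\begin{lem}\label{lem:degree}
Let $F(\theta,x)$ be a model of dimension $k\ge1$ as in Theorem~\ref{thm:tn}, Corollary~\ref{cor:poly} or Corollary~\ref{cor:circuit}. There are a variety $Z\subset\Cbb^M$ of dimension $k$, a map $\Phi:\R^N\to Z\cap\R^M$ and vectors $\xi_x\in\R^M$ such that $F(\theta,x)=\langle\Phi(\theta),\xi_x\rangle$. The degree of $Z$ is at most $2^{k\eta}$, $\nu^k$ or $(2k)^k$, respectively.
\end{lem}

\begin{proof}
In the first two cases, the functions $F(\cdot,x)$ are polynomials of bounded degree in $\theta$. In the third, they are Laurent polynomials in the variables $e^{\mathrm i\theta_j}$ with all exponents in $\{-1,0,1\}$, and we use these variables below. In each case they span a real vector space of finite dimension. Choose a basis $F(\cdot,x_1),\dots,F(\cdot,x_M)$. Put $\Phi(\theta)=(F(\theta,x_i))_{i\in[M]}$, and let $\xi_x$ be the coordinate vector of $F(\cdot,x)$ in this basis.

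Extend $\Phi$ to complex parameters, and let $Z$ be the Zariski closure of its image. The Jacobian of $\Phi$ has the same row space as $J(\theta)$, and a minor that vanishes for all real $\theta$ vanishes identically. By Section~\ref{sec:ag}, $Z$ is irreducible of dimension $k$. Let $D$ be its degree.

Take a free set, of minimal entropy in the TN case, and a point $\theta^0$ at which its columns are independent. Freeze the other parameters at their values in $\theta^0$. This gives a map $\Phi_0$ of $k$ complex variables, with values in $Z$, whose Jacobian has rank $k$ at some point. The closure of its image is a $k$-dimensional subvariety of $Z$, hence equals $Z$. So a polynomial $Q$ vanishes on $Z$ if and only if $Q\circ\Phi_0=0$, and
\[
H_Z(t)=\dim\{Q\circ\Phi_0:\deg Q\le t\}.
\]
We bound this dimension in each case, and compare with $H_Z(t)=(1+o(1))Dt^k/k!$.

For a TN, $Q\circ\Phi_0$ has total degree at most $t$ in the $k_v$ free entries of each core. Hence $H_Z(t)\le\prod_v\binom{t+k_v}{k_v}$, and
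\[
D\le\frac{k!}{\prod_vk_v!}\le\prod_{v:\,k_v>0}\Bigl(\frac{k}{k_v}\Bigr)^{k_v}=2^{k\eta}.
\]
The second inequality follows by keeping one term of the multinomial expansion of $(\sum_vk_v)^k$.

For a polynomial model, $H_Z(t)\le\binom{\nu t+k}{k}$, so $D\le\nu^k$. For a circuit, all exponents of $Q\circ\Phi_0$ lie in $[-t,t]$, so $H_Z(t)\le(2t+1)^k$ and $D\le2^kk!\le(2k)^k$.
\end{proof}

By Lemma~\ref{lem:degree}, the pseudo-dimension of each model is at most that of the linear class of $Z$. For $D=2^{ks}$, the bound of Corollary~\ref{cor:variety} equals $k(s+2\log(1+s)+10)$. Taking $s=\eta$, $s=\log\nu$ and $s=\log(2k)$ proves the three upper bounds. The bound for classification follows from $\vcdim\le\pdim$. The bound for completion is the case where $\Xcal$ is the canonical basis, which spans the tensor space. \qed

\subsubsection{Proof of Theorem~\ref{thm:gen}}

Let $\Pi_S$ be the number of labelings of the sample inputs by $\Hclass_G$. If $k=0$, the predictions on the sample do not depend on $\theta$, and $\Pi_S=1$. Otherwise $1\le k\le n$, and Lemma~\ref{lem:degree} with $\Xcal=\{\X_1,\dots,\X_n\}$ gives a variety of dimension $k$ and degree at most $\nu^k$. Apply Theorem~\ref{thm:variety} to $n$ linear functions on it, with $D=\nu^k$ and $\tau=\log(2\nu)$. This gives
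\[
\Pi_S\le\Bigl(\frac{66\,n\nu\log(2\nu)}{k}\Bigr)^k .
\]
We now use two standard results~\cite[Chapter~3]{mohri}. By Massart's lemma, the empirical Rademacher complexity of a $\{\pm1\}$-valued class satisfies $\hat{\mathfrak R}_S\le\sqrt{2\ln(\Pi_S)/n}$. With probability at least $1-\delta$, every $h$ in the class satisfies $R(h)\le\hat R_S(h)+\hat{\mathfrak R}_S+3\sqrt{\ln(2/\delta)/(2n)}$. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{Arbitrary Models}

Choose $\theta^0$ and inputs $x_1,\dots,x_k$ whose gradients at $\theta^0$ are linearly independent. The map $\theta\mapsto(F(\theta,x_i))_{i\in[k]}$ is a submersion at $\theta^0$, so its image contains an open ball. Taking the centre of the ball as the vector of thresholds pseudo-shatters the inputs. This covers regression and completion.

For classification with a TN, pick a nonzero point of the ball. Replacing the input tensors by invertible linear combinations of them, we may assume that this point is $(0,\dots,0,1)$. The image contains a neighbourhood of it, so every labeling whose last label is $+1$ is realized with nonzero values. Negating one core gives the remaining labelings. This proves (i).

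\subsubsection{Varieties}

Let $Q\subset\{\pm1\}^{\lceil\log D\rceil}$ be a set of $D$ points that contains a subcube of dimension $\lfloor\log D\rfloor$, and put $Z=\Cbb^k\times Q$. This is a union of $D$ affine spaces of dimension $k$. The first $k$ coordinates and the coordinates of the subcube take all sign patterns on the real points of $Z$.

For the second claim, take the $\lceil\log D\rceil$ coordinates of $Q$, and $\lfloor n/2k\rfloor$ distinct thresholds on each of the first $k$ coordinates. These are at most $n$ affine functions, and we pad the list with constants. They have $D(\lfloor n/2k\rfloor+1)^k\ge D(n/2k)^k$ sign patterns. This proves (ii).

\subsubsection{Polynomial Models}

Let the inputs be the pairs $(i,Q)$, with $i\in[k]$ and $Q$ a univariate polynomial of degree at most $\nu$. For $\theta\in\R^k$, put $F(\theta,(i,Q))=Q(\theta_i)$. This model has dimension $k$. Let $s=\lfloor\log(\nu+1)\rfloor$. By interpolation, there are $Q_1,\dots,Q_s$ of degree at most $\nu$ that take all $2^s$ sign patterns on $\{1,\dots,2^s\}$. The $ks$ inputs $(i,Q_j)$ are shattered, which proves (iii).

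\subsubsection{Tensor Trains}

For $\alpha\in[0,\pi]^{p-1}$ and $(x_0,x)\in\{0,1\}\times\{0,1\}^{p-1}$, let
\[
h_\alpha(x_0,x)=\cos\Bigl(\frac\pi2x_0+\langle\alpha,x\rangle\Bigr).
\]
This is the top left entry of a product of $p$ plane rotations, each depending on one index. It is therefore a tensor train of rank $2$. For uniformly random inputs,
\[
\Ebb(h_\alpha-h_{\alpha'})^2=1-\Ebb\cos\langle\alpha-\alpha',x\rangle\ge1-\prod_j\Bigl|\cos\frac{\alpha_j-\alpha_j'}{2}\Bigr|\ge1-e^{-\|\alpha-\alpha'\|_2^2/8},
\]
where we used $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. If $\|\alpha-\alpha'\|_2\ge1$, the right side exceeds $1/10$. The $[0,1]$-valued functions $(1+h_\alpha)/2$ and $(1+h_{\alpha'})/2$ are then more than $1/40$ apart in $L^1$.

The unit balls around a maximal $1$-separated subset of $[0,\pi]^{p-1}$ cover that cube, and each has volume $2^{-\Omega(p\log p)}$. Such a subset therefore has $2^{\Omega(p\log p)}$ points. By Haussler's theorem~\cite{haussler}, a $[0,1]$-valued class of pseudo-dimension $\Delta$ contains at most $e(\Delta+1)(2e/\varepsilon)^\Delta$ functions that are pairwise more than $\varepsilon$ apart in $L^1$ of a probability measure. Hence $\pdim(\Hcomp_G)=\Omega(p\log p)$. Since $k_G\le N_G\le8p$, this proves (iv). \qed

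\end{document}
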